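\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trop}{trop}
\DeclareMathOperator{\spn}{span}

\title{Delayed state synchronization of neutrally stable agents on
directed trees with unknown time-varying communication delays:\\
a generic threshold of three outputs}
\author{Claude}
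\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider delayed synchronization of continuous-time multi-agent
systems (MAS) on a directed spanning tree with unknown time-varying
communication delays. The delays are bounded and Lipschitz, with unknown
bounds. The agents are linear, stabilizable and neutrally stable. Each
knows the weight of its incoming link and receives only a relative
output, without time stamps. We design a nonlinear protocol under which
the inputs vanish and every agent converges to the trajectory of the
root, up to a lag whose rate of change tends to zero. It works if the
output matrix is injective on every sum of at most four imaginary-axis
eigenspaces, or at most three if the periods of the agent are
nonresonant. Conversely, for detectable agents with at most two outputs,
no protocol works unless the output matrix is injective on the whole
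neutral subspace, even for arbitrarily small and slow delays. For $n_0$
simple nonresonant imaginary-axis eigenvalues and a generic output
matrix, the number of outputs needed is thus exactly $\min(3,n_0)$. The
key step is a uniqueness theorem for time-warped exponential sums. A
sufficient condition for heterogeneous MAS is also given.
\end{abstract}

\section{Introduction}

A network of agents with delayed links can agree on a constant under very
weak conditions, even if the delays vary in time (see \cite{proskurnikov}
and references therein). A moving trajectory is much more sensitive. In
linear time-invariant networks, arbitrarily small transmission delays
destroy agreement on a periodic trajectory \cite{barkai}.

Delayed synchronization, introduced in \cite{chopra-spong,chopra}, lets
each agent lag behind its neighbors. Liu, Saberi, Stoorvogel and Li
\cite{source} showed that on a directed spanning tree this allows all
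agents to follow a non-constant trajectory of the root, for arbitrary
unknown \emph{constant} delays. A design that needs no knowledge of the
tree was given in \cite{nojavanzadeh}, in discrete time and with an
exchange of protocol states. Both papers remove the delays by shifting
the time axis of each agent. When the delays vary, such a shift changes
the dynamics of the agents and the method no longer applies.

For time-varying delays, the exact results on non-constant trajectories
that we know of use timing information. The delay is measured and
compensated in \cite{lu-liu}. In \cite{han} it is recovered from
transmitted counters and a known minimal delay. Without such information,
the observer in \cite{ghanes} guarantees a bounded error, and an adaptive
scheme for tracking the delay between two chaotic systems is tested
numerically in \cite{sorrentino}. A related uniqueness question arises in
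sampling at unknown locations \cite{elhami}.

In this paper we ask whether exact delayed synchronization is possible
under unknown time-varying delays when, as in \cite{source}, an agent
sees nothing but its output relative to that of its parent. For
stabilizable, neutrally stable agents the answer is governed by the
number of outputs. There are three contributions.
\begin{itemize}
\item We prove that the relative output determines the relative state,
although the delay and both initial states are unknown
(Theorem~\ref{thm-unique}). The condition is a Hautus test applied to
four eigenvalues at a time, or to three if the agent is nonresonant.
These numbers do not depend on the state dimension.
\item Under this condition, one protocol achieves delayed state
synchronization on every tree and for all bounded Lipschitz delays
(Theorem~\ref{thm-main}). Under a corresponding condition, a variant
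achieves delayed output synchronization of heterogeneous MAS
(Theorem~\ref{thm-het}).
\item For detectable agents with one or two outputs that do not determine
the neutral state, no protocol of any kind exists
(Theorem~\ref{thm-neg}). For simple nonresonant imaginary-axis
eigenvalues and a generic output matrix this gives the exact number of
outputs needed (Corollary~\ref{cor}).
\end{itemize}

The number three has a simple origin. Two competing explanations of the
same measurement contain two unknown delay functions, and these can
absorb two scalar equations. The difficulty is to show that they cannot
absorb more, for \emph{any} initial states. For this we combine Ax's
theorem \cite{ax} with tropical geometry. Related combinations have been
used to study the solvability of exponential sum equations
\cite{zilber,gallinaro}.

Compared with \cite{source}, we exclude Jordan blocks on the imaginary
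axis and exponentially unstable agents, and each agent must know the
weight of its own incoming link. Our protocol serves to establish
solvability. It uses the exact model, stores past data and solves a
nonconvex fitting problem, and we give no explicit convergence rate.
Whether three outputs suffice for resonant agents is left open.

\medskip\noindent
\textbf{Notations and definitions}:
We write $\im=\sqrt{-1}$, $\C^*=\C\setminus\{0\}$, and $|\cdot|$ for the
Euclidean norm. A matrix is \emph{neutrally stable} if its eigenvalues
lie in the closed left half plane and those on the imaginary axis are
semisimple. A \emph{valuation} on a field $\K\supset\C$ is a map
$\nu:\K\to\R\cup\{\infty\}$, infinite only at $0$ and zero on $\C^*$,
with $\nu(fg)=\nu(f)+\nu(g)$ and $\nu(f+g)\geq\min(\nu(f),\nu(g))$. Its
\emph{residue field} is $\{\nu\geq0\}/\{\nu>0\}$. The valuation of a
vector is the least valuation of its coordinates.

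\section{Problem formulation}

Consider $N$ identical agents
\begin{equation}\label{agent}
\dot x_i(t)=Ax_i(t)+Bu_i(t),\qquad y_i(t)=Cx_i(t),
\end{equation}
with $x_i(t)\in\R^n$, $u_i(t)\in\R^m$ and $y_i(t)\in\R^p$.

\begin{assumption}\label{ass1}
The pair $(A,B)$ is stabilizable and $A$ is neutrally stable.
\end{assumption}

We use coordinates in which
\[
x_i=\begin{pmatrix}x_i^0\\x_i^s\end{pmatrix},\quad
A=\begin{pmatrix}S&0\\0&A_s\end{pmatrix},\quad
B=\begin{pmatrix}B_0\\B_s\end{pmatrix},\quad
C=\begin{pmatrix}C_0&C_s\end{pmatrix},
\]
where $S\in\R^{n_0\times n_0}$ is skew-symmetric and $A_s$ is Hurwitz. We
call $x_i^0$ the \emph{neutral state}, and $J:\R^{n_0}\to\R^n$ denotes
the inclusion. The pair $(S,B_0)$ is controllable. Let $\Lambda$ be the
set of real $\lambda$ for which $\im\lambda$ is an eigenvalue of $S$, and
let $E_\lambda\subset\C^{n_0}$ be the eigenspace. An \emph{oscillation
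plane} of frequency $\omega>0$ is the span of the real and imaginary
parts of a nonzero vector in $E_\omega$.

\begin{definition}
$\mathbb G^N$ is the set of weighted directed trees on $\{1,\dots,N\}$
with root $1$. Each node $i\geq2$ has one parent $\pi(i)$, and the edge
from $\pi(i)$ to $i$ has weight $\ell_{ii}>0$. An \emph{admissible delay}
on this edge is a bounded Lipschitz function $\tau_i:\R\to[0,\infty)$. We
write $\underline\tau_{i,1}$ and $\bar\tau_{i,1}$ for the sums of the
infima and of the suprema of the delays along the path from $1$ to $i$.
\end{definition}

The root receives nothing and has $u_1=0$. Agent $i\geq2$ receives
\begin{equation}\label{zeta}
\zeta_i(t)=\ell_{ii}\big[y_i(t)-y_{\pi(i)}(t-\tau_i(t))\big].
\end{equation}
The outputs before time $0$ are arbitrary continuous functions. We do not
assume $\dot\tau_i<1$, so data may arrive out of order.

\begin{definition}\label{def-sync}
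The MAS achieves \emph{delayed state synchronization} if, for every $i$,
\begin{equation}\label{goal}
\lim_{t\to\infty}\big[x_i(t)-x_1(t-\theta_i(t))\big]=0,\qquad
\lim_{t\to\infty}u_i(t)=0,
\end{equation}
for some Lipschitz function $\theta_i$, the \emph{lag}, which satisfies
\begin{equation}\label{lag}
\underline\tau_{i,1}\leq\theta_i(t)\leq\bar\tau_{i,1},\qquad
\lim_{t\to\infty}\operatorname*{ess\,sup}_{s\geq t}|\dot\theta_i(s)|=0.
\end{equation}
\end{definition}

Thus the jitter is removed, and each agent asymptotically performs a free
motion along the orbit of the root. For constant delays, \eqref{lag}
fixes $\theta_i$, and \eqref{goal} gives
$x_i(t)-x_{\pi(i)}(t-\tau_i)\to0$, which is the objective of
\cite{source}.

By a \emph{protocol} we mean any deterministic rule, linear or not, that
gives $u_i(t)$ from $t$, $\ell_{ii}$ and the restriction of $\zeta_i$ to
$[0,t]$, and for which the closed loop has a unique solution.

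\begin{problem}\label{prob1}
Given $(A,B,C)$, find a protocol with which the MAS \eqref{agent},
\eqref{zeta} achieves delayed state synchronization for every $N$, every
graph in $\mathbb G^N$, all admissible delays and all initial conditions.
\end{problem}

In the next two remarks, $N=2$ and $x_1(t)=Je^{St}b$, where $b\neq0$ lies
in an oscillation plane of frequency $\omega$.

\begin{remark}
A linear time-invariant protocol that makes the loop of the follower
exponentially stable, as those in \cite{source} do, cannot solve
Problem~\ref{prob1}, even if $C=I$. Let $\tau_2$ be a triangular wave of
period $T$ between $0$ and $2\pi/\omega$. Then $e^{-\im\omega\tau_2}$ has
mean zero. The frequencies of $y_1(t-\tau_2(t))$ therefore lie in
$\{\pm\omega+2\pi k/T:k\in\Z\setminus\{0\}\}$, which misses $\Lambda$ for
suitable $T$. The almost periodic steady state of the follower has its
frequencies in the same set. If $u_2\to0$, this steady state is a free
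motion, so it is zero and \eqref{goal} fails.
\end{remark}

\begin{remark}
The lag cannot be required to converge if the protocol must also recover
from a corruption of $\zeta_2$ on a bounded time interval, as ours does.
A delay that eventually equals a constant $c$ looks like the constant
delay $c$ with such a corruption, so it forces $x_2(t)-x_1(t-c)\to0$. Now
let $\tau_2$ alternate between $0$ and $\pi/\omega$, holding each value
until the follower has nearly settled. Then $e^{-St}x_2^0(t)$ keeps
returning close to both $b$ and $-b$.
\end{remark}

\section{Delayed state synchronization for homogeneous MAS with
time-varying communication delays}

We first show that the relative state is identifiable, then design the
protocol, and finally prove the converse for two outputs.

\begin{definition}
The pair $(C,A)$ is \emph{detectable of order $q$} if $C_0$ is injective
on $\bigoplus_{\lambda\in D}E_\lambda$ for every $D\subset\Lambda$ with
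at most $q$ elements. The matrix $A$ is \emph{nonresonant} if, for any
two or three distinct positive $\lambda\in\Lambda$, the periods
$2\pi/\lambda$ are linearly independent over $\Q$.
\end{definition}

Order $1$ is the Hautus test for detectability. If $C_0$ is injective, as
with full-state coupling, the pair is detectable of every order. Almost
every choice of frequencies is nonresonant.

\begin{assumption}\label{ass2}
Either $(C,A)$ is detectable of order $4$, or it is detectable of order
$3$ and $A$ is nonresonant.
\end{assumption}

\subsection{Identifiability of the relative state}

If an agent and its parent move freely, their relative neutral state is
$e^{St}a-e^{S(t-\tau(t))}b$, with $a$, $b$ and $\tau$ unknown. The
difference of two such expressions is the restriction to a curve of a map
\begin{equation}\label{z}
z(t_1,t_2,t_3)=e^{St_1}v_1+e^{St_2}v_2+e^{St_3}v_3,\qquad
v_k\in\R^{n_0}.
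\end{equation}
We will show that $C_0z=0$ along the curve forces $z=0$. We use four
known results.
\begin{itemize}
\item[(T1)] Let $f_1,\dots,f_d$ be holomorphic on a connected complex
manifold and linearly independent over $\Q$ modulo constants. Then the
transcendence degree of $\C(f_1,\dots,f_d,e^{f_1},\dots,e^{f_d})$ over
$\C$ is at least $d$ plus the generic rank of $(df_1,\dots,df_d)$
\cite[Theorem 3]{ax}.
\item[(T2)] Let $Y\subset(\C^*)^{k}$ be an irreducible variety of
dimension $d_Y$. The vectors of valuations of the $k$ coordinates, taken
over all valuations on $\C(Y)$, form a finite rational fan $\trop(Y)$
whose maximal cones have dimension $d_Y$ \cite{bieri,ekl}. These cones
$\sigma$ carry positive integer weights $m_\sigma$ with the following
property \cite[Theorem 1.1]{sturmfels}. If an integer $d_Y\times k$
matrix $P$ defines a dominant monomial map $Y\to(\C^*)^{d_Y}$, its degree
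is
\[
\sum_{\sigma:\ u\in P\sigma}m_\sigma\,|\det(P|_\sigma)|
\]
for all $u\in\R^{d_Y}$ outside finitely many hyperplanes. The determinant
is taken in a basis of the lattice $\Z^k\cap\spn\sigma$.
\item[(T3)] For a valuation on $\C(Y)$, the rational rank of the value
group plus the transcendence degree of the residue field is at most $d_Y$
(Abhyankar's inequality, see \cite{engler}).
\item[(T4)] The zero set of a real-analytic map on $\R^3$ is a countable
union of connected real-analytic submanifolds, called strata
\cite{bierstone}.
\end{itemize}

Let $t_1,t_2,t_3$ be real-analytic functions on an open interval around
$0$, with $t_k(0)=0$. Let $\Lambda_\Z$ be the additive group generated by
$\Lambda$, and put
\[
\mathcal M=\Lambda_\Z t_1+\Lambda_\Z t_2+\Lambda_\Z t_3,\qquad
\K=\C(e^{\im\mu}:\mu\in\mathcal M).
\]
Here $\mathcal M$ is a free abelian group of functions, of finite rank.
The first lemma provides a pole of any nonconstant exponential sum, at
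which the exponentials are ordered as if the $t_k$ were tending to
infinity in the imaginary direction.

\begin{lemma}\label{lem-val}
Let $g$ be a nonconstant $\C$-linear combination of the $e^{\im\mu}$, and
let $F\subset\mathcal M$ be finite. There are a valuation $\nu$ on $\K$
with residue field $\C$ and a real linear functional $w$ on
$\spn_\R\mathcal M$ such that the additive map
$\alpha(\mu)=\nu(e^{\im\mu})$ has the following properties.
\begin{itemize}
\item[(a)] $\nu(g)<0$.
\item[(b)] If $\alpha(\mu)=0$, then $w(\mu)=0$.
\item[(c)] Elements of $\ker\alpha$ that are linearly independent over
$\Q$ are linearly independent over $\R$.
\item[(d)] For $\mu\in F$, $w(\mu)=0$ implies $\alpha(\mu)>\nu(g)$, and
$w(\mu)<0$ implies $\alpha(\mu)<0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_d$ be a basis of $\mathcal M$ and
$X_a=e^{\im\mu_a}$. Let $Y$ be the Zariski closure in $(\C^*)^{d+1}$ of
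the arc $(X_1,\dots,X_d,g)$, with the zeros of $g$ removed. It is
irreducible and has function field $\K$. Put
\[
R=\Big\{\varrho\in\R^d:\sum_a\varrho_a\mu_a=0\Big\},\qquad
d_R=\dim R,\qquad d_Y=\dim Y.
\]

Step 1) \emph{Local coordinates on $Y$.} Consider the $d_R$ forms
$\sum_a\varrho_a\,dX_a/X_a$, with $\varrho$ running through a basis of
$R$. As the arc is Zariski dense, it contains a smooth point of $Y$ at
which these forms have their maximal rank $d'$ and at which $g$ has
nonzero derivative along the arc. The local level set of the functions
$\sum_a\varrho_a\log X_a$ through this point is a complex manifold of
dimension $d_Y-d'$, and it contains the nearby part of the arc.

On this manifold the $\log X_a$ are linearly independent over $\Q$ modulo
constants, because they are so on the arc. Their differentials have rank
$d_Y-d'$, because $g$ is a Laurent polynomial in the $X_a$. The field
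generated by the $\log X_a$ and the $X_a$ has transcendence degree at
most $(d-d_R)+d_Y$. By (T1),
\[
d+d_Y-d'\leq d-d_R+d_Y,
\]
so $d'=d_R$. The $d_R$ forms annihilate the tangent of the arc and $dg/g$
does not. Hence these $d_R+1$ forms are independent, and we complete them
to a basis of the cotangent space with some of the $dX_a/X_a$. This gives
a real $d_Y\times(d+1)$ matrix $P$ such that $P\circ\log$ is
biholomorphic near the chosen point of $Y$. Its rows include
$(0,\dots,0,1)$ and a basis of $R\times\{0\}$.

Step 2) \emph{The sets $P\sigma$, where $\sigma$ runs through the maximal
cones of $\trop(Y)$ with $\det(P|_\sigma)\neq0$, cover $\R^{d_Y}$.} Take
integer matrices $P_l$ with $P_l/l\to P$. For large $l$, the map
$(P_l/l)\circ\log$ is biholomorphic on a fixed open set $U\subset Y$, and
its image contains a fixed ball. So $P_l\log U$ contains at least
$c\,l^{d_Y}$ points of one coset of $(2\pi\im\Z)^{d_Y}$, with $c>0$
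independent of $l$. Their preimages in $U$ are regular points of the
monomial map defined by $P_l$, and they have the same image under it.
This map is therefore dominant, of degree at least $c\,l^{d_Y}$.

Let $u$ avoid the exceptional hyperplanes of (T2) for all large $l$.
There are finitely many cones, so along a subsequence one cone $\sigma$
satisfies
\[
u\in(P_l/l)\sigma,\qquad |\det((P_l/l)|_\sigma)|\geq c'>0.
\]
In the limit, $\det(P|_\sigma)\neq0$ and $u\in P\sigma$. Such points $u$
are dense and the union of the sets $P\sigma$ is closed. This proves the
claim.

Step 3) \emph{The valuation.} By Step 2 there is a cone $\sigma$ with
$\det(P|_\sigma)\neq0$ that contains a point $(\xi,-1)$ with
$\xi\perp R$. Since $\xi\perp R$, the assignment $\mu_a\mapsto\xi_a$
extends to a real linear functional $w$. Choose $\xi'\in\sigma$ near
$(\xi,-1)$, such that every rational hyperplane through $0$ and $\xi'$
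contains $\sigma$. By (T2) there is a valuation with
$(\nu(X_1),\dots,\nu(X_d),\nu(g))=\xi'$. The coordinates of $\xi'$ have
rational rank $d_Y$, so the residue field is $\C$ by (T3). Properties (a)
and (d) hold if $\xi'$ is close enough to $(\xi,-1)$.

Identify $\mathcal M$ with $\Z^d$. By the choice of $\xi'$, the set
$\ker\alpha\times\{0\}$ is orthogonal to $\sigma$, and this gives (b). If
a real combination $\varrho$ of elements of $\ker\alpha$ lies in $R$,
then $(\varrho,0)$ is in the row space of $P$ and is orthogonal to
$\sigma$. As $P$ maps $\spn\sigma$ onto $\R^{d_Y}$, we get $\varrho=0$.
This gives (c).
\end{proof}

We abbreviate $w_k=w(t_k)$ and $\alpha_k(\lambda)=\alpha(\lambda t_k)$.
If $\mu\neq0$ and $\alpha(\mu)=0$, then, since the residue field is $\C$,
\begin{equation}\label{unit}
e^{\im\mu}=c\,(1+\eta),\qquad c\in\C^*,\quad 0<\nu(\eta)<\infty.
\end{equation}
For an integer $r\neq0$ we have $\nu((1+\eta)^r-1)=\nu(\eta)$. Hence, for
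$\beta,\beta'\in\C^*$,
\begin{equation}\label{binom}
\nu(\beta+\beta'e^{\im r\mu})\in\{0,\nu(\eta)\}.
\end{equation}

\begin{lemma}\label{lem-const}
Let Assumption~\ref{ass2} hold. If $C_0z=0$ along a real-analytic arc in
$\R^3$, then $z$ is constant along this arc.
\end{lemma}

\begin{proof}
By changing the $v_k$ we may assume $t_k(0)=0$. We merge terms of
\eqref{z} with equal functions $t_k$, so that at most three distinct
$t_k$ remain. Suppose that a coordinate $g$ of $z$ is not constant. Apply
Lemma~\ref{lem-val} with $F=\{\lambda t_k:\lambda\in\Lambda\}$.

Step 1) \emph{Reduction to a count.} Write $z=\sum_\lambda z_\lambda$
according to the eigenspaces, and put
\[
\delta=\nu(z)=\min_\lambda\nu(z_\lambda)\leq\nu(g)<0,\qquad
D=\{\lambda\in\Lambda:\nu(z_\lambda)=\delta\}.
\]
Divide $z$ by a coordinate of valuation $\delta$ and pass to the residue
field. This gives a nonzero vector in
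$\ker C_0\cap\bigoplus_{\lambda\in D}E_\lambda$. We therefore obtain a
contradiction if $|D|\leq4$ always, and $|D|\leq3$ for nonresonant $A$.

We have $0\notin D$. For each $\lambda\in D$ fix a coordinate
\[
g_\lambda=\sum_kb_{k\lambda}e^{\im\lambda t_k}
\]
of $z_\lambda$ with valuation $\delta$. Call $\lambda$ \emph{plain} if
$\alpha_k(\lambda)=\delta$ for some $k$. In that case $w_k\neq0$ by (d).
By (b), all $\mu$ with $\alpha(\mu)=\delta$, if there are any, have the
same value $w(\mu)=w_*$. So a plain frequency equals $w_*/w_k$, and
\begin{equation}\label{plain}
\text{the number of plain frequencies is at most the number of distinct
$w_k$.}
\end{equation}
If $\lambda\in D$ is not plain, the least valuation of the nonzero terms
of $g_\lambda$ is below $\delta$. It must then be attained at two indices
$k\neq l$, and we say that $\lambda$ \emph{links} $k$ and $l$. In that
case $\alpha_k(\lambda)=\alpha_l(\lambda)<\delta$, and $w_k=w_l\neq0$ by
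(b) and (d). Moreover $\lambda$ belongs to
\[
G_{kl}=\{\lambda\in\Lambda_\Z:\alpha_k(\lambda)=\alpha_l(\lambda)\}.
\]
This group is cyclic by (c), because the functions $\lambda(t_k-t_l)$ are
proportional over $\R$.

Step 2) \emph{Nonresonant $A$.} Any two pairs of indices share an index
$k$, and $\alpha_k$ is negative at all frequencies that link these pairs.
So distinct linking frequencies have distinct absolute values. By
nonresonance, two of them cannot lie in the same cyclic group $G_{kl}$.

Suppose that there are three. Then they can be named so that
\[
\mu=\lambda(t_1-t_2),\qquad\mu'=\lambda'(t_2-t_3),\qquad
\mu''=\lambda''(t_3-t_1)
\]
lie in $\ker\alpha$. By (c), the real linear relations among
$\mu,\mu',\mu''$ form a proper subspace of $\R^3$ defined over $\Q$. It
contains $(1/\lambda,1/\lambda',1/\lambda'')$, which contradicts
nonresonance. So the number $k_0$ of linking frequencies is at most $2$,
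and they link different pairs. The $w_k$ then take at most $3-k_0$
values, and \eqref{plain} gives $|D|\leq3$.

Step 3) \emph{Arbitrary $A$, with fewer than three terms or with
$G_{12}\cap G_{13}=\{0\}$.} Fix a linked pair $k,l$. Write
$G_{kl}=\rho\Z$, and define $\eta$ by \eqref{unit} for
$\mu=\rho(t_l-t_k)$. Let $\lambda=r\rho$ link $k$ and $l$, and let $h$ be
the third index, if there is one. Then
$\alpha_h(\lambda)\neq\alpha_k(\lambda)$, so the third term of
$g_\lambda$ is zero or has larger valuation than the other two. Those two
must cancel to leading order, and by \eqref{binom} their sum has
valuation $\alpha_k(\lambda)+\nu(\eta)$. As $\lambda$ is not plain, one
of the following holds:
\[
\text{(I)}\quad\alpha_k(\lambda)+\nu(\eta)=\delta,\qquad\qquad
\text{(II)}\quad\alpha_k(\lambda)+\nu(\eta)=\alpha_h(\lambda).
\]
Each equation has at most one solution $r$, because
$\alpha_k(\rho)\neq0$ and $\nu(\eta)\neq0$. So a pair is linked by at
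most two frequencies. If at most one pair is linked, \eqref{plain} gives
$|D|\leq4$.

Otherwise $w_1=w_2=w_3$. If a pair is linked by two frequencies, then one
of them, $\lambda$, satisfies (I) and the other, $\lambda'$, satisfies
(II). Hence
\[
\delta=\alpha\big(\lambda t_k+\lambda'(t_h-t_k)\big),
\]
and so $\lambda=w_*/w_1$. This is also the only possible plain frequency.
Apart from it, $D$ contains at most one frequency for each of the three
pairs. Thus $|D|\leq4$.

Step 4) \emph{Arbitrary $A$, with $G_{12}\cap G_{13}\neq\{0\}$.} Here
$w_1=w_2=w_3$ by (b), so at most one frequency is plain. Every element of
a group $G_{kl}$ has a positive multiple in $G_{12}\cap G_{13}$. So the
three groups coincide, and we write them as $\rho\Z$. Define $\eta$ and
$\eta'$ by \eqref{unit} for $\rho(t_2-t_1)$ and $\rho(t_3-t_1)$. We may
assume $\nu(\eta)\leq\nu(\eta')$, so that
\[
\eta'=\kappa\eta+\eta'',\qquad\kappa\in\C,\quad\nu(\eta'')>\nu(\eta).
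\]
For a linking frequency $\lambda=r\rho$, the leading parts of the terms
of $g_\lambda$ cancel. Thus $g_\lambda=e^{\im\lambda t_1}H$ with
\[
H=\beta\big((1+\eta)^r-1\big)+\beta'\big((1+\eta')^r-1\big),
\]
where $\beta,\beta'\in\C$ depend on $\lambda$. The numbers
$\nu(H)=\delta-r\alpha_1(\rho)$ are different for different linking
frequencies. It suffices to show that $\nu(H)$ can take at most three
finite values.

If $\beta+\kappa\beta'\neq0$, then $\nu(H)=\nu(\eta)$. Otherwise $H$ is a
constant multiple of
\[
H_r=(1+\eta')^r-1-\kappa\big((1+\eta)^r-1\big).
\]
For $\kappa\in\{0,1\}$ we have $\nu(H_r)=\nu(\eta'')$ for all $r\neq0$.
For other $\kappa$ we use
\[
H_r/r=\eta''+\tfrac12(r-1)\kappa(\kappa-1)\eta^2+
\big(\text{terms of valuation}>2\nu(\eta)\big).
\]
If $\nu(\eta'')<2\nu(\eta)$, then $\nu(H_r)=\nu(\eta'')$ for all
$r\neq0$. If not, $\nu(H_r)=2\nu(\eta)$ for all $r\neq0$ but at most one.
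In each case $\nu(H_r)$ takes at most two values. So there are at most
three linking frequencies, and $|D|\leq4$.
\end{proof}

The next lemma is used to exclude a nonzero constant value of $z$.

\begin{lemma}\label{lem-pairs}
Let $0<\lambda<\lambda'$ belong to $\Lambda$, let $t_1,t_2,t_3$ be real
analytic with $t_k(0)=0$, and put $t_0=0$. Suppose that
\begin{equation}\label{two}
\sum_{k=0}^3b_ke^{\im\lambda t_k}=0,\qquad
\sum_{k=0}^3b'_ke^{\im\lambda' t_k}=0,
\end{equation}
with all eight coefficients in $\C^*$. Then $t_0,\dots,t_3$ can be split
into two pairs of equal functions.
\end{lemma}

\begin{proof}
Suppose first that the four functions are distinct. Apply
Lemma~\ref{lem-val} with $g=e^{\im\lambda t_1}$, and with $F$ consisting
of all $\lambda(t_k-t_l)$ and $\lambda'(t_k-t_l)$. By (d),
$w_1\neq0=w_0$. In a vanishing sum the least valuation occurs at least
twice, and by (d) it occurs only where $w_k$ is least. So the least $w_k$
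occurs at least twice. The complex conjugates of \eqref{two} show the
same for the greatest $w_k$. After relabeling, $w_0=w_1<w_2=w_3$, and at
both $\lambda$ and $\lambda'$ we have $\alpha_0=\alpha_1$ and
$\alpha_2=\alpha_3$.

By (c), $\lambda=r_1\rho$ and $\lambda'=r_2\rho$ with
$\rho\in\Lambda_\Z$ and integers $0<r_1<r_2$. Put
$\Delta=\alpha_2(\rho)-\alpha_0(\rho)>0$. Define $\eta$ and $\eta'$ by
\eqref{unit} for $\rho(t_1-t_0)$ and $\rho(t_3-t_2)$. In each equation of
\eqref{two}, the sum of the first two terms has the same valuation as the
sum of the last two. By \eqref{binom},
\[
\nu(\eta)-r\Delta\in\{0,\nu(\eta')\}\qquad\text{for }r=r_1,r_2.
\]
Hence $\nu(\eta)=r_2\Delta$ and $\nu(\eta')=(r_2-r_1)\Delta<\nu(\eta)$.
In the conjugate equations the two pairs change roles, and we get
$\nu(\eta)<\nu(\eta')$. This is a contradiction.

So two of the functions coincide, and we merge their terms in the first
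equation. If the merged coefficient is zero, the other two functions
coincide as well. If it is not, the three terms form a triangle with
fixed nonzero side lengths. Its angles are then constant, so all four
functions coincide.
\end{proof}

\begin{theorem}\label{thm-unique}
Let $A$ be neutrally stable and let Assumption~\ref{ass2} hold. Let
$\phi_2,\phi_3:(-\infty,0]\to\R$ be continuous, with $\phi_k(t)-t$
bounded. If the map \eqref{z} satisfies $C_0z(t,\phi_2(t),\phi_3(t))=0$
for all $t\leq0$, then $z(t,\phi_2(t),\phi_3(t))=0$ for all $t\leq0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-const}, $z$ is constant on each stratum of
$\{C_0z=0\}$. By (T4) it takes countably many values on this set. So it
has a constant value $z_*$ along the continuous path
$(t,\phi_2(t),\phi_3(t))$.

Suppose $z_*\neq0$. This vector is real and lies in $\ker C_0$, so it has
nonzero components in at least four eigenspaces. Among these are
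$E_\lambda$ and $E_{\lambda'}$ for some $0<\lambda<\lambda'$. Taking a
nonzero coordinate of each of the two components, we find that the path
satisfies two equations of the form \eqref{two}, with $t_0=0$ and
$b_0,b_0'\neq0$.

If one of $b_1,b_2,b_3$ were zero, the first equation would have at most
three nonzero terms, one of them constant. Some $e^{\im\lambda t_k}$ with
$k\geq1$ would then take at most two values along the path. This is
impossible, since each coordinate of the path is continuous and
unbounded. The same holds for the second equation, so all eight
coefficients are nonzero.

By Lemma~\ref{lem-pairs}, each stratum of the solution set of these two
equations is a point or a segment with direction $(1,1,0)$, $(1,0,1)$ or
$(0,1,1)$. In the first two directions $t_2+t_3-t_1$ is constant. In the
third direction $t_1$ is constant, so the path meets such a segment at
most once. Hence $\phi_2(t)+\phi_3(t)-t$ takes countably many values. But
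this function is continuous and unbounded, which is a contradiction.
\end{proof}

\subsection{Synchronization with three or four outputs}

The protocol estimates the relative state at time $\sqrt t$ and uses it
as a target at time $t$. The jitter is thereby replayed more and more
slowly. The estimator is of moving-horizon type (compare
\cite{michalska}). Since no bounds are known, it searches through a
sequence of models and tolerances.

For $M=1,2,\dots$, let $\mathcal K_M$ be the set of functions
\[
f(t)=e^{St}a-e^{S(t-\vartheta(t))}b,\qquad t\in\R,
\]
where $|a|,|b|\leq M$ and $\vartheta:\R\to[0,M]$ has Lipschitz constant
at most $M$. This set is invariant under time shifts, because $e^{St}$ is
orthogonal. By the Arzel\`a--Ascoli theorem, it is compact for locally
uniform convergence. Define
\[
\Omega_M(T,\eps)=\sup\big\{|f(0)-\tilde f(0)|:\ f,\tilde f\in\mathcal K_M,\
|C_0(f-\tilde f)|\leq\eps\text{ on }[-T,0]\big\}.
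\]

\begin{lemma}\label{lem-mod}
Under Assumption~\ref{ass2}, for each $M$ we have $\Omega_M(T,\eps)\to0$
as $T\to\infty$ and $\eps\to0$.
\end{lemma}

\begin{proof}
Otherwise compactness gives $f,\tilde f\in\mathcal K_M$ with
$f(0)\neq\tilde f(0)$ and $C_0(f-\tilde f)=0$ on $(-\infty,0]$. This
contradicts Theorem~\ref{thm-unique} with $v_1=a-\tilde a$, $v_2=-b$ and
$v_3=\tilde b$.
\end{proof}

Starting from $\eps_1(t)=(1+t)^{-1/2}$, define recursively
\begin{equation}\label{rates}
\gamma_M(t)=\Omega_M\Big(\tfrac12\sqrt t,\
2M\eps_M\big(\tfrac14\sqrt t\big)\Big),\qquad
\eps_{M+1}(t)=\eps_M(t)+\gamma_M(t/4).
\end{equation}
By Lemma~\ref{lem-mod} and induction, these functions are nonincreasing
in $t$ and tend to zero. They depend only on the agent model.

\subparagraph*{Protocol design:}
Agent $i\geq2$ subtracts the effect of its own input from the
measurement:
\begin{equation}\label{p1}
\dot\chi_i=A\chi_i+Bu_i,\quad\chi_i(0)=0,\qquad
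\psi_i=\ell_{ii}^{-1}\zeta_i-C\chi_i.
\end{equation}
At each integer time $k\geq1$ it puts $s=\sqrt k$ and looks for the least
$M\leq k$ for which some $f\in\mathcal K_M$ satisfies
\begin{equation}\label{p2}
|\psi_i(t)-C_0f(t)|\leq M\eps_M(s/4)\qquad\text{for all }t\in[s/2,s].
\end{equation}
It picks such an $f$ by any fixed rule and sets $c_k=-e^{-Ss}f(s)$. If
there is no such $M$, it sets $c_k=0$. With $c_0=0$, the input is zero on
$[0,1)$, and on $[k,k+1)$ it is
\begin{equation}\label{p3}
u_i(t)=B_0\T e^{St}W_k^{-1}(c_k-c_{k-1}),\qquad
W_k=\int_k^{k+1}e^{-St}B_0B_0\T e^{St}\,dt.
\end{equation}
Each $W_k$ is orthogonally similar to $W_0>0$, so the inverses are
uniformly bounded.

\begin{theorem}\label{thm-main}
Consider the MAS \eqref{agent}, \eqref{zeta} under
Assumptions~\ref{ass1} and~\ref{ass2}. Then Problem~\ref{prob1} is
solvable. Specifically, the protocol \eqref{p1}--\eqref{p3} achieves
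delayed state synchronization for every $N$, every graph in
$\mathbb G^N$, all admissible delays and all initial conditions, with
$\dot\theta_i(t)=O(t^{-1/2})$. If the delays converge as $t\to\infty$,
then also $x_i(t)-x_{\pi(i)}(t-\tau_i(t))\to0$.
\end{theorem}

\begin{proof}
Let $b=x_1^0(0)$. We show by induction along the tree that each agent has
a lag satisfying \eqref{lag} and an index $M$ with
\begin{equation}\label{ind}
x_i(t)-Je^{S(t-\theta_i(t))}b=O(\eps_M(t)),\qquad u_i(t)=O(\eps_M(t)).
\end{equation}
Since $x_1(t)-Je^{St}b$ decays exponentially, \eqref{ind} holds for the
root with $\theta_1=0$, and it implies \eqref{goal}. Suppose that it
holds for $j=\pi(i)$ with index $M$.

Step 1) \emph{Estimation.} Put
\[
a=x_i^0(0),\qquad
\vartheta(t)=\tau_i(t)+\theta_j(t-\tau_i(t)),\qquad
f_*(t)=e^{St}a-e^{S(t-\vartheta(t))}b.
\]
The function $\vartheta$ is Lipschitz, with values in
$[\underline\tau_{i,1},\bar\tau_{i,1}]$. We have
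$x_i(t)=e^{At}x_i(0)+\chi_i(t)$, and $t-\tau_i(t)\geq t/2$ for large $t$.
Therefore
\begin{equation}\label{psi}
\psi_i(t)=Ce^{At}x_i(0)-y_j(t-\tau_i(t))=C_0f_*(t)+O(\eps_M(t/2)).
\end{equation}
So there is an $M'\geq M$ such that $f_*\in\mathcal K_{M'}$ and $f_*$
satisfies \eqref{p2} with index $M'$ for all large $k$. For large $k$ the
agent thus selects an index at most $M'$. The selected $f$ then also lies
in $\mathcal K_{M'}$ and satisfies \eqref{p2} with index $M'$. Hence
$|C_0(f-f_*)|\leq2M'\eps_{M'}(s/4)$ on $[s/2,s]$. By shift invariance,
$|f(s)-f_*(s)|\leq\gamma_{M'}(k)$, that is,
\begin{equation}\label{est}
\big|a+c_k-e^{-S\vartheta(\sqrt k)}b\big|\leq\gamma_{M'}(k).
\end{equation}

Step 2) \emph{Steering.} Define
$\theta_i(t)=\vartheta\big(\sqrt{\max(t,1)}\big)$. It satisfies
\eqref{lag}, with $\dot\theta_i(t)=O(t^{-1/2})$. Let $t\in[k,k+1)$ be
large, so that $k-1\geq t/2$. By \eqref{est},
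\begin{equation}\label{incr}
|c_k-c_{k-1}|+\big|a+c_{k-1}-e^{-S\theta_i(t)}b\big|
=O\big(\gamma_{M'}(t/2)+t^{-1/2}\big).
\end{equation}
The input \eqref{p3} gives $e^{-Sk}\chi_i^0(k)=c_{k-1}$ for all $k\geq1$,
and so
\[
e^{-St}x_i^0(t)=a+c_{k-1}+O(|c_k-c_{k-1}|).
\]
Thus $u_i(t)$ and $x_i^0(t)-e^{S(t-\theta_i(t))}b$ obey the bound in
\eqref{incr}. As $A_s$ is Hurwitz and $u_i$ is bounded, $|x_i^s(t)|$ is
at most an exponentially decaying term plus a multiple of
$\sup_{[t/2,t]}|u_i|$. Hence
\[
x_i^s(t)=O\big(\gamma_{M'}(t/4)+t^{-1/2}\big).
\]
By \eqref{rates}, this proves \eqref{ind} for agent $i$ with index
$M'+1$.

Finally, if the delays converge, the construction shows that each
$\theta_i$ converges to the sum of their limits along the path from the
root. The last claim follows because $x_1$ is uniformly continuous.
\end{proof}

Only large values of $k$ enter the proof. The conclusion therefore
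survives any corruption of the measurements on a bounded time interval.

\subsection{Impossibility with two outputs}

\begin{theorem}\label{thm-neg}
Let Assumption~\ref{ass1} hold, and let $\mathcal P$ be an oscillation
plane. Suppose that
\begin{itemize}
\item[(i)] $C_0$ is not injective on $\mathcal P$, or
\item[(ii)] some $v\in\R^{n_0}\setminus\mathcal P$ satisfies
$C_0e^{St}v\in C_0\mathcal P$ for all $t$.
\end{itemize}
Let $N=2$. For every protocol and every $\eps>0$, there are initial
conditions and a real-analytic delay with $0\leq\tau_2\leq\eps$ and
$|\dot\tau_2|\leq\eps$ such that the distance from $x_2(t)$ to the orbit
of the root does not tend to zero. In particular, Problem~\ref{prob1} is
not solvable.
\end{theorem}

\begin{proof}
A \emph{scenario} $(a,b,h)$ consists of the initial state $x_2(0)=Ja$,
the root trajectory $x_1(t)=Je^{St}b$ for $t\in\R$ with $b\in\mathcal P$,
and the delay $h$. Its free signal is
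\[
\psi(t)=C_0e^{St}\big(a-e^{-Sh(t)}b\big).
\]
Replacing $(b,h)$ by $(e^{S\eps/2}b,h+\eps/2)$ changes neither $\psi$ nor
the orbit. So we may use analytic functions $h$ of either sign, provided
that $h$ and $\dot h$ are uniformly small.

In scenarios with the same $\psi$, the protocol generates the same input.
Hence $x_2^0(t)=e^{St}(a+c(t))$ with a common function $c$. If the
protocol succeeds in a scenario, then $a+c(t)$ approaches the circle of
radius $|b|$ about the origin in $\mathcal P$. We construct scenarios
with the same $\psi$ for which these requirements conflict. Below,
$\kappa>0$ is small.

Case 1) \emph{Condition (i) holds.} Identify $\mathcal P$ isometrically
with $\C$, so that $S$ is multiplication by $\im\omega$ and
$C_0\xi=(\operatorname{Re}\xi)\,y_0$ for some $y_0\in\R^p$. The
polynomial $F(x)=x-\kappa(4x^3-3x)$ satisfies
$F(\cos s)=\cos s-\kappa\cos3s$ and $F(\pm1)=\pm(1-\kappa)$. Hence
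\[
(1-\kappa)^2-F(x)^2=(1-x^2)Q(x)
\]
for a polynomial $Q=1+O(\kappa)$. The equation
\[
F(\cos s)+\im\sin s\,\sqrt{Q(\cos s)}=(1-\kappa)e^{\im(s-h_0(s))}
\]
thus defines an analytic periodic function $h_0$ with
$h_0,\dot h_0=O(\kappa)$. Its real part reads
\[
\cos s-(1-\kappa)\cos(s-h_0(s))=\kappa\cos3s.
\]
For $\varphi\in\{0,2\pi/3,4\pi/3\}$ take
\[
a=e^{\im\varphi},\qquad b=(1-\kappa)e^{\im\varphi},\qquad
h(t)=h_0(\omega t+\varphi)/\omega.
\]
All three scenarios have $\psi(t)=\kappa\cos(3\omega t)\,y_0$. Let
$\hat c(t)$ be the orthogonal projection of $c(t)$ onto $\mathcal P$.
Success in all three requires $|e^{\im\varphi}+\hat c(t)|\to1-\kappa$ for
each $\varphi$. But the mean of the squares of these three numbers is
$1+|\hat c(t)|^2\geq1$.

Case 2) \emph{Condition (i) fails and (ii) holds.} Take linearly
independent $b,\tilde b\in\mathcal P$, and define
$\Psi:\R^2\to\mathcal P$ by
\[
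\Psi(h,\tilde h)=(b-e^{-Sh}b)-(\tilde b-e^{-S\tilde h}\tilde b).
\]
Its derivative at the origin has the independent columns $Sb$ and
$-S\tilde b$. So $\Psi$ has an analytic local inverse. By (ii),
\[
q(t)=e^{-St}(C_0|_{\mathcal P})^{-1}C_0e^{St}v
\]
is a well-defined trigonometric polynomial with values in $\mathcal P$.
Put $(h(t),\tilde h(t))=\Psi^{-1}(\kappa q(t))$. These functions are
analytic, and they and their derivatives are uniformly $O(\kappa)$. Since
$C_0e^{St}\Psi(h,\tilde h)=\kappa C_0e^{St}v$, the scenarios $(b,b,h)$
and $(\tilde b+\kappa v,\tilde b,\tilde h)$ have the same $\psi$. Success
in both requires that $c(t)$ and $c(t)+\kappa v$ approach $\mathcal P$.
This contradicts $v\notin\mathcal P$.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption~\ref{ass1} hold.
\begin{itemize}
\item[(a)] If $(C,A)$ is detectable and $\rank C_0\leq2$, then
Problem~\ref{prob1} is solvable if and only if $C_0$ is injective.
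\item[(b)] Let the $n_0$ imaginary-axis eigenvalues of $A$ be simple. If
$p<\min(3,n_0)$, then Problem~\ref{prob1} is solvable for no
$C\in\R^{p\times n}$. If $p\geq\min(3,n_0)$ and $A$ is nonresonant, or if
$p\geq\min(4,n_0)$, it is solvable for all $C$ outside a proper algebraic
subset of $\R^{p\times n}$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that $S\neq0$, $\rank C_0\leq2$ and $C_0$ is not injective. Take
any oscillation plane $\mathcal P$. If (i) fails, then $C_0\mathcal P$ is
the whole range of $C_0$ and $n_0>2$, so (ii) holds. Thus
Theorem~\ref{thm-neg} applies. In (a), a detectable pair with
non-injective $C_0$ has $S\neq0$. In (b), $1\leq p<n_0$ and simplicity
give $S\neq0$. This proves the negative statements.

The positive statements follow from Theorem~\ref{thm-main}. For (b), fix
at most $p$ eigenvectors belonging to distinct eigenvalues. Their images
under $C_0$ are independent when a certain minor is nonzero. This minor
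is a nonzero polynomial in the entries of $C_0$, so it does not vanish on
all real matrices. There are finitely many such conditions.
\end{proof}

\begin{remark}
Let the agent be $\prod_{k=1}^K(d^2/dt^2+\omega_k^2)\,\xi=u$, with
$K\geq2$ distinct positive frequencies and output
$y=(\xi,\dot\xi,\dots,\xi^{(p-1)})$, where $p\leq4$. The images of the
eigenvectors form a Vandermonde matrix, so the agent is detectable of
order $p$. With position and velocity, no protocol solves
Problem~\ref{prob1}. With position, velocity and acceleration, the
problem is solvable for any number of nonresonant frequencies. With one
more derivative, it is solvable for all frequencies. Under constant
delays the position alone is enough \cite{source}.
\end{remark}

\section{Delayed output synchronization for heterogeneous MAS with
time-varying communication delays}

We now allow different models with a common output dimension $p$:
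\begin{equation}\label{het}
\dot x_i(t)=A_ix_i(t)+B_iu_i(t),\qquad y_i(t)=C_ix_i(t).
\end{equation}
The measurement is still \eqref{zeta}, and $u_1=0$. Let $(S_i,C_{0,i})$
be the neutral part of agent $i$. As in \cite{grip,source}, we combine
agent $i$ with the root and discard the unobservable part. That is,
$(\bar C_i,\bar S_i)$ is the restriction of
\[
\Big(\begin{pmatrix}C_{0,i}&C_{0,1}\end{pmatrix},\ \diag(S_i,S_1)\Big)
\]
to the orthogonal complement of its unobservable subspace. This
complement is invariant, and $\bar S_i$ is skew-symmetric.

\begin{assumption}\label{ass3}
All agents satisfy Assumption~\ref{ass1}, and for $i\geq2$:
\begin{itemize}
\item $(\bar C_i,\bar S_i)$ satisfies Assumption~\ref{ass2};
\item the regulator equations $\Pi_i\bar S_i=A_i\Pi_i+B_i\Gamma_i$,
$C_i\Pi_i=\bar C_i$ have a solution.
\end{itemize}
\end{assumption}

The second condition holds, for example, if agent $i$ is right-invertible
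and has no invariant zero at an eigenvalue of $\bar S_i$.

\begin{problem}\label{prob2}
Given the models \eqref{het}, find protocols such that
\[
\lim_{t\to\infty}\big[y_i(t)-y_1(t-\theta_i(t))\big]=0,
\]
with lags satisfying \eqref{lag}, for every graph in $\mathbb G^N$, all
admissible delays and all initial conditions.
\end{problem}

\subparagraph*{Protocol design:}
In \eqref{rates}, let $\Omega_M$ be the maximum of the functions
associated with the pairs $(\bar C_i,\bar S_i)$. Agent $i$ runs
\eqref{p1} with its own model. It computes $c_k$ from \eqref{p2}, with
$(\bar C_i,\bar S_i)$ in place of $(C_0,S)$. Let $c(t)$ be zero on
$[0,1]$ and move linearly from $c_{k-1}$ to $c_k$ on $[k,k+1]$. Choose
$K_i$ such that $A_i+B_iK_i$ is Hurwitz, and set
\begin{equation}\label{p4}
\xi_i(t)=e^{\bar S_it}c(t),\qquad
u_i=\Gamma_i\xi_i+K_i(\chi_i-\Pi_i\xi_i).
\end{equation}

\begin{theorem}\label{thm-het}
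Consider the MAS \eqref{het}, \eqref{zeta} under Assumption~\ref{ass3}.
Then Problem~\ref{prob2} is solvable, and the protocol \eqref{p4} solves
it.
\end{theorem}

\begin{proof}
We show by induction along the tree that
$y_i(t)-y_1(t-\theta_i(t))=O(\eps_M(t))$ for some $M$ depending on $i$.
This is trivial for the root. Assume it for $j=\pi(i)$.

Step 1) \emph{Estimation.} Let $a$ and $b$ be the orthogonal projections
of $(x_i^0(0),0)$ and $(0,x_1^0(0))$ onto the state space of $\bar S_i$.
Up to exponentially decaying terms,
\[
C_ie^{A_it}x_i(0)=\bar C_ie^{\bar S_it}a,\qquad
y_1(t)=\bar C_ie^{\bar S_it}b.
\]
Define $\vartheta$ and $\theta_i$ as in the proof of
Theorem~\ref{thm-main}. Then \eqref{psi} holds with
$(\bar C_i,\bar S_i)$ in place of $(C_0,S)$, and so do \eqref{est} and
\eqref{incr}. Hence $\dot c(t)$ and $a+c(t)-e^{-\bar S_i\theta_i(t)}b$
are both $O(\gamma_{M'}(t/2)+t^{-1/2})$.

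Step 2) \emph{Regulation.} By the regulator equations,
$e_i=\chi_i-\Pi_i\xi_i$ satisfies
\[
\dot e_i=(A_i+B_iK_i)e_i-\Pi_ie^{\bar S_it}\dot c.
\]
So $e_i(t)=O(\eps_{M'+1}(t))$. It follows that
\begin{align*}
y_i(t)&=C_ie^{A_it}x_i(0)+\bar C_i\xi_i(t)+C_ie_i(t)\\
&=\bar C_ie^{\bar S_it}\big(a+c(t)\big)+O(\eps_{M'+1}(t))
=y_1(t-\theta_i(t))+O(\eps_{M'+1}(t)),
\end{align*}
which completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ax}
J.~Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268,
1971.

\bibitem{barkai}
G.~Barkai and I.-C. Mor\u{a}rescu. How network perturbations distort
agreement trajectories in LTI multi-agent systems. arXiv:2607.18913,
2026.

\bibitem{bieri}
R.~Bieri and J.~R.~J. Groves. The geometry of the set of characters
induced by valuations. \emph{J. Reine Angew. Math.}, 347:168--195, 1984.

\bibitem{bierstone}
E.~Bierstone and P.~D. Milman. Semianalytic and subanalytic sets.
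\emph{Publ. Math. IH\'ES}, 67:5--42, 1988.

\bibitem{chopra}
N.~Chopra. Output synchronization on strongly connected graphs.
\emph{IEEE Trans. Automat. Control}, 57(11), 2012.

\bibitem{chopra-spong}
N.~Chopra and M.~W. Spong. Output synchronization of nonlinear systems
with time delay in communication. In \emph{Proc. 45th IEEE Conf. Decision
and Control}, 2006.

\bibitem{ekl}
M.~Einsiedler, M.~Kapranov, and D.~Lind. Non-archimedean amoebas and
tropical varieties. \emph{J. Reine Angew. Math.}, 601:139--157, 2006.

\bibitem{elhami}
G.~Elhami, M.~Pacholska, B.~B\'ejar Haro, M.~Vetterli, and
A.~Scholefield. Sampling at unknown locations: uniqueness and
reconstruction under constraints. \emph{IEEE Trans. Signal Process.},
66(22), 2018.

\bibitem{engler}
A.~J. Engler and A.~Prestel. \emph{Valued Fields}. Springer, 2005.

\bibitem{gallinaro}
F.~P. Gallinaro. Exponential sums equations and tropical geometry.
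\emph{Selecta Math.}, 29, 2023.

\bibitem{ghanes}
M.~Ghanes, J.~De Leon, and J.-P. Barbot. Observer design for nonlinear
systems under unknown time-varying delays. \emph{IEEE Trans. Automat.
Control}, 58(6), 2013.

\bibitem{grip}
H.~F. Grip, T.~Yang, A.~Saberi, and A.~A. Stoorvogel. Output
synchronization for heterogeneous networks of non-introspective agents.
\emph{Automatica}, 48(10):2444--2453, 2012.

\bibitem{han}
S.~Han, B.~Hou, and C.~J. Ong. Output consensus on periodic references
for constrained multi-agent systems under a switching network.
arXiv:2601.03767, 2026.

\bibitem{source}
Z.~Liu, A.~Saberi, A.~A. Stoorvogel, and R.~Li. Delayed state
synchronization of continuous-time multi-agent systems in the presence of
unknown communication delays. arXiv:1903.05794, 2019.

\bibitem{lu-liu}
M.~Lu and L.~Liu. Distributed feedforward approach to cooperative output
regulation subject to communication delays and switching networks.
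\emph{IEEE Trans. Automat. Control}, 62(4), 2017.

\bibitem{michalska}
H.~Michalska and D.~Q. Mayne. Moving horizon observers and observer-based
control. \emph{IEEE Trans. Automat. Control}, 40(6), 1995.

\bibitem{nojavanzadeh}
D.~Nojavanzadeh, Z.~Liu, A.~Saberi, and A.~A. Stoorvogel. Scale-free
design for delayed regulated synchronization of homogeneous and
heterogeneous discrete-time multi-agent systems subject to unknown
non-uniform and arbitrarily large communication delays. arXiv:2007.03478,
2020.

\bibitem{proskurnikov}
A.~V. Proskurnikov and G.~C. Calafiore. Delay robustness of consensus
algorithms: continuous-time theory. \emph{IEEE Trans. Automat. Control},
68(9):5301--5316, 2023.

\bibitem{sorrentino}
F.~Sorrentino and P.~DeLellis. Estimation of communication-delays through
adaptive synchronization of chaos. arXiv:1109.5126, 2011.

\bibitem{sturmfels}
B.~Sturmfels and J.~Tevelev. Elimination theory for tropical varieties.
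\emph{Math. Res. Lett.}, 15:543--562, 2008.

\bibitem{zilber}
B.~Zilber. Exponential sums equations and the Schanuel conjecture.
\emph{J. London Math. Soc.}, 65:27--44, 2002.

\end{thebibliography}

\end{document}
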